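\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\m}{\mathbf m}
\newcommand{\PP}{\mathbf P}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title{Wasserstein regularized barycenters without regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Pass defined a canonical barycenter $B(\mu)$ of a probability measure $\mu$ on a compact metric measure space which is regular, meaning that optimal plans from the reference measure are induced by maps. We extend their theorem to every proper metric measure space, with no regularity assumption, by a Wasserstein regularization with two parameters. The second parameter cannot be avoided: on spheres, a single limit suffices if and only if the reference measure is regular. On closed Riemannian manifolds, we show that the original regularization path has bounded quadratic variation, uniformly in $\mu$, and we obtain rates of convergence. The variation bound and the rates are sharp on spheres.
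\end{abstract}

\section{Introduction}

In this paper, we construct a canonical barycenter on an arbitrary metric measure space $(X,d,\m)$ which is proper, that is, whose closed balls are compact. The reference measure $\m$ belongs to the space $P_2(X)$ of Borel probability measures with finite second moment. We equip $P_2(X)$ with the Wasserstein distance
\[
W_2^2(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\int d^2(x,y)\,d\gamma(x,y),
\]
where $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$; see Villani \cite{V} for background. For $\mu\in P_2(X)$ put
\[
V_\mu(y)=\int_X d^2(x,y)\,d\mu(x)=W_2^2(\mu,\delta_y),\qquad b(\mu)=\argmin V_\mu .
\]
The set $b(\mu)$ of barycenters, or Fr\'echet means, is nonempty and compact. It may contain many points, and symmetry may forbid choosing one of them. Kim and Pass \cite{KP} proposed to choose a probability measure on $b(\mu)$ instead, by minimizing
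\begin{equation}\label{eq:F}
F_\epsilon(\nu)=\int_X V_\mu\,d\nu+\epsilon W_2^2(\m,\nu)
\end{equation}
and letting $\epsilon\to0$. They call $(X,d,\m)$ \emph{regular} if every optimal plan with first marginal $\m$ is induced by a map. Let us call a minimizer of $W_2(\m,\cdot)$ among the probability measures on a compact set $K$ a \emph{projection of $\m$ onto $K$}. The main theorem of \cite{KP} states that, when $X$ is compact and regular, $F_\epsilon$ has a unique minimizer $\mu_\epsilon$, and $\mu_\epsilon$ converges to the unique projection $B(\mu)$ of $\m$ onto $b(\mu)$. Moreover, $\supp\m\cap b(\mu)\subseteq\supp B(\mu)$.

Regularity holds for absolutely continuous measures on Riemannian manifolds, by work of McCann \cite{Mc}, and on essentially non-branching spaces with the measure contraction property, by work of Cavalletti and Mondino \cite{CM}. However, it fails on finite spaces with more than one point, and on very simple branching spaces. For example, let $X=[-1,1]^2$ with the maximum norm and normalized area, and let $\mu=\frac12(\delta_{(-1,0)}+\delta_{(1,0)})$. Then $b(\mu)=\{0\}\times[-1,1]$, almost every point has an interval of nearest points in $b(\mu)$, and there are infinitely many projections.

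To treat all spaces, we move the reference measure off the copy $\{\delta_x\}$ of $X$ inside $P_2(X)$. We replace $\delta_x$ by $(1-\theta)\delta_x+\theta\xi$, where $\xi$ is a Dirichlet random measure, and regularize by the Wasserstein distance over $P_2(X)$. Our main theorem (Theorem~\ref{thm:main}) shows that, for each $\theta>0$, all the conclusions above hold for the new regularizer on \emph{every} proper space. As $\theta\to0$, the resulting barycenters converge to a distinguished projection $B(\mu)$ of $\m$ onto $b(\mu)$, which we characterize variationally. The theorem contains that of \cite{KP}, and $B(\mu)$ is their barycenter whenever the latter is defined.

We then prove that the second limit is needed (Theorem~\ref{thm:converse}). On a round sphere, minimizers of \eqref{eq:F} converge for all $\mu$ if and only if $\m$ is regular. When $\m$ is not regular, no rule which assigns to each $\mu$ a projection of $\m$ onto $b(\mu)$ is a pointwise limit of a sequence of continuous maps.

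Finally, we make the convergence of the original minimizers $\mu_\epsilon$ quantitative on closed $n$-manifolds with $\m$ the normalized volume (Theorem~\ref{thm:quant}). In nonnegative curvature, for instance, every $\mu$ and every decreasing sequence $(\epsilon_k)$ satisfy
\[
\sum_k W_2^2(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\le (n+1)\,W_2^2(\m,B(\mu)).
\]
This holds although the convergence can be arbitrarily slow. If $V_\mu$ grows with order $p$ away from $b(\mu)$, the rate is $\epsilon^{1/(2p-2)}$. Proposition~\ref{prop:sharp} shows in what sense these estimates are optimal.

Uniqueness of barycenters after a random perturbation has been studied on manifolds. Arnaudon and Miclo \cite{AM} proved it for almost every empirical measure. Recently, Huckemann and Lytchak \cite{HL} proved it on compact manifolds after adding an atom at almost any point, which amounts to the uniqueness of $\mu_\epsilon$. They also ruled out continuous selections of a point of $b(\mu)$ on noncontractible Alexandrov spaces; Theorem~\ref{thm:converse} concerns limits of continuous, measure valued maps. Means of Dirichlet random measures on Hadamard spaces, where uniqueness is automatic, are considered by Sch\"otz \cite{Sch}. Our rates rest on a known type of inequality, which bounds the distance between transport maps by the distance between their potentials. It goes back to Chazal, Cohen-Steiner and M\'erigot \cite{CCM} for Euclidean nearest point maps; see Han and Zhu \cite{HZ} and the references there for the stability of optimal maps on curved spaces. Other borrowed tools are credited where they are used.

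Section~\ref{sec:main} contains the main theorem. The converse on spheres is proved in Section~\ref{sec:converse}, and the quantitative results in Section~\ref{sec:quant}. Throughout, $d_K$ denotes the distance to a set $K$, and we write $P(X)$ for $P_2(X)$ when $X$ is compact.

\section{The barycenter $B(\mu)$ on a proper space: construction and characterization}\label{sec:main}

Fix $\sigma\in P_2(X)$ with $\supp\sigma=X$. When $\m$ has full support we take $\sigma=\m$. Remark~\ref{rem:sigma} gives a canonical choice in the remaining case.

Let $s_1,s_2,\dots$ be uniform on $(0,1)$ and let $z_1,z_2,\dots$ have law $\sigma$, all independent. The law $\DD$ of
\begin{equation}\label{eq:stick}
\xi=\sum_{j\ge1}s_j\prod_{i<j}(1-s_i)\,\delta_{z_j}
\end{equation}
is the Dirichlet measure of Ferguson \cite{Fe} with parameter $\sigma$, in the representation of Sethuraman \cite{Se}. The mean of $\xi$ is $\sigma$, so $\xi\in P_2(X)$ almost surely. The $z_j$ are almost surely dense, so $\supp\xi=X$ almost surely. We use the following known identity \cite[Theorem 2.1]{La} (see also \cite{DL}): for measurable $f\ge0$,
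\begin{equation}\label{eq:mecke}
\iint f(\xi,z)\,d\xi(z)\,d\DD(\xi)=\iint\!\!\int_0^1 f\big((1-s)\xi+s\delta_z,z\big)\,ds\,d\sigma(z)\,d\DD(\xi).
\end{equation}

\begin{definition}[The regularizer]
Let $\Omega=X\times P_2(X)$ and $\PP=\m\otimes\DD$. For $\theta\in[0,1]$, $\omega=(x,\xi)\in\Omega$ and $y\in X$, set
\[
c_\theta(\omega,y)=W_2^2\big((1-\theta)\delta_x+\theta\xi,\ \delta_y\big)=(1-\theta)d^2(x,y)+\theta V_\xi(y).
\]
For $\nu\in P_2(X)$ and $\epsilon>0$, define
\[
R_\theta(\nu)=\min_{\gamma\in\Gamma(\PP,\nu)}\int c_\theta\,d\gamma,\qquad
F_{\epsilon,\theta}(\nu)=\int_X V_\mu\,d\nu+\epsilon R_\theta(\nu).
\]
\end{definition}

The set $\Gamma(\PP,\nu)$ is compact and metrizable in the weak topology. The map $\gamma\mapsto\int c_\theta\,d\gamma$ is continuous on it, since $c_\theta$ is continuous and $0\le c_\theta(\omega,y)\le2c_\theta(\omega,o)+2d^2(o,y)$ for any $o\in X$. By gluing, $R_\theta(\nu)$ is the squared Wasserstein distance, over the metric space $P_2(X)$, between the law of $(1-\theta)\delta_x+\theta\xi$ and $(y\mapsto\delta_y)_\#\nu$. In particular,
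\[
R_0=W_2^2(\m,\cdot),\qquad F_{\epsilon,0}=F_\epsilon .
\]

\begin{theorem}[Construction and characterization of $B(\mu)$]\label{thm:main}
Let $(X,d)$ be proper and let $\m,\mu\in P_2(X)$.
\begin{enumerate}[(i)]
\item For $\epsilon>0$ and $0<\theta\le1$, the functional $F_{\epsilon,\theta}$ has a unique minimizer $\mu_{\epsilon,\theta}$. As $\epsilon\to0$, it converges in $W_2$ to a measure $B_\theta(\mu)$, which is the unique minimizer of $R_\theta$ among probability measures on $b(\mu)$.
\item As $\theta\to0$, $B_\theta(\mu)$ converges in $W_2$ to a projection $B(\mu)=:B_0(\mu)$ of $\m$ onto $b(\mu)$. Among all such projections, $B(\mu)$ is the unique minimizer of $\nu\mapsto\frac{d}{d\theta}\big|_{\theta=0^+}R_\theta(\nu)$.
\item For every $\theta\in[0,1]$, we have $\supp\m\cap b(\mu)\subseteq\supp B_\theta(\mu)\subseteq b(\mu)$.
\item The projection of $\m$ onto $b(\mu)$ is unique if and only if $\m$-almost every point has only one nearest point in $b(\mu)$. In that case, arbitrary minimizers of $F_{\epsilon,\theta}$ converge to $B(\mu)$ as $(\epsilon,\theta)\to(0,0)$, with $\theta=0$ allowed. On a regular space this case always occurs, and $F_\epsilon$ has a unique minimizer.
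\end{enumerate}
\end{theorem}

The following lemma takes the place of regularity. Deducing uniqueness of a minimizer from differentiability of the minimum value is a classical device; compare \cite[Lemma 2.6]{KiPo} for Gaussian processes. Here we differentiate in the \emph{mass} of an atom, which, unlike differentiating in its position, requires no structure on $X$.

\begin{lemma}[Almost sure uniqueness]\label{lem:unique}
Let $\psi:X\to[0,\infty]$ be lower semicontinuous and not identically $\infty$. For $\DD$-almost every $\xi$, the function $\psi+V_\xi$ has exactly one minimizer.
\end{lemma}

\begin{proof}
The triangle inequality in $P_2(X)$ gives
\begin{equation}\label{eq:tri}
d(y,y')\le \sqrt{V_\xi(y)}+\sqrt{V_\xi(y')}.
\end{equation}
Hence $A(\xi)=\argmin(\psi+V_\xi)$ is nonempty and compact, and $A$ is locally bounded with closed graph. Let $\mathcal N$ be the set of pairs $(\xi,z)$ for which $y\mapsto d^2(z,y)-V_\xi(y)$ is not constant on $A(\xi)$. The oscillation of this function on $A(\xi)$ is upper semicontinuous in $(\xi,z)$, so $\mathcal N$ is Borel.

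Fix $(\xi,z)$ and put $\xi_s=(1-s)\xi+s\delta_z$. The function
\[
g(s)=\min_y\Big(\psi(y)+V_\xi(y)+s\big[d^2(z,y)-V_\xi(y)\big]\Big)=\min(\psi+V_{\xi_s})
\]
is finite and concave on $[0,1]$. If it is differentiable at $s\in(0,1)$, then every $y\in A(\xi_s)$ satisfies
\[
d^2(z,y)-V_{\xi_s}(y)=(1-s)\big[d^2(z,y)-V_\xi(y)\big]=(1-s)g'(s).
\]
Thus $(\xi_s,z)\notin\mathcal N$ for almost every $s$.

Apply \eqref{eq:mecke} to the indicator of $\mathcal N$. For $\DD$-almost every $\xi$, we find that $(\xi,z)\notin\mathcal N$ for $\xi$-almost every $z$, and hence for a dense set of $z$. For such a $\xi$ and $y,y'\in A(\xi)$, continuity gives
\[
d^2(z,y)-d^2(z,y')=V_\xi(y)-V_\xi(y')\qquad\text{for all }z\in X.
\]
Taking $z=y$ and then $z=y'$ yields $-d^2(y,y')=d^2(y,y')$, so $y=y'$.
\end{proof}

We also need the standard selection principle for penalized problems; see Attouch \cite{At}.

\begin{lemma}[Selection principle]\label{lem:select}
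Let $f,g,g_k$ be continuous functions on a compact metric space, with $g_k\to g$ uniformly. Let $\eta_k\to0^+$, and let $y_k$ minimize $f+\eta_kg_k$. Then every limit point of $(y_k)$ minimizes $g$ over $\argmin f$, and
\[
\frac{\min(f+\eta_kg_k)-\min f}{\eta_k}\longrightarrow\min_{\argmin f}g.
\]
\end{lemma}

\begin{proof}
For $z\in\argmin f$ we have $g_k(y_k)\le\eta_k^{-1}(f(y_k)-\min f)+g_k(y_k)\le g_k(z)$. Hence $f(y_k)\to\min f$, and both claims follow by passing to convergent subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $K=b(\mu)$ and fix $o\in K$. Put $\psi_\epsilon=(V_\mu-\min V_\mu)/\epsilon$ for $\epsilon>0$, and let $\psi_0$ be $0$ on $K$ and $\infty$ elsewhere.

\paragraph*{Step 1: Reduction to a pointwise problem.}
For $\epsilon\ge0$ and $\theta\in[0,1]$, consider the functional
\begin{equation}\label{eq:joint}
\nu\mapsto\int\psi_\epsilon\,d\nu+R_\theta(\nu)=\min_{\gamma\in\Gamma(\PP,\nu)}\int\big(\psi_\epsilon(y)+c_\theta(\omega,y)\big)\,d\gamma(\omega,y).
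\end{equation}
Its minimizers are those of $F_{\epsilon,\theta}$ if $\epsilon>0$, and those of $R_\theta$ on $P(K)$ if $\epsilon=0$. Let $A_{\epsilon,\theta}(\omega)=\argmin(\psi_\epsilon+c_\theta(\omega,\cdot))$. Any $y$ in this set has $c_\theta(\omega,y)\le c_\theta(\omega,o)$. So \eqref{eq:tri}, applied to the measure $(1-\theta)\delta_x+\theta\xi$, gives
\begin{equation}\label{eq:dom}
d^2(o,y)\le4c_\theta(\omega,o)\le4\big(d^2(x,o)+V_\xi(o)\big).
\end{equation}
The right side is $\PP$-integrable and does not depend on $\epsilon$ or $\theta$.

The map $A_{\epsilon,\theta}$ has nonempty compact values and closed graph, and is locally bounded. By \cite[Theorems 18.13 and 18.19]{AB} it has Borel selections, and so does the measurable map obtained by minimizing a continuous function of $(\omega,y)$ over $y\in A_{\epsilon,\theta}(\omega)$. It follows that
\begin{equation}\label{eq:char}
\parbox{0.82\textwidth}{$\nu$ minimizes \eqref{eq:joint} if and only if some $\gamma\in\Gamma(\PP,\nu)$ is concentrated on $\{(\omega,y):y\in A_{\epsilon,\theta}(\omega)\}$.}
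\end{equation}
For $\theta=0$, the set $A_{\epsilon,0}(\omega)=A_{\epsilon,0}(x)$ depends only on $x$, and $\PP$ may be replaced by $\m$ in \eqref{eq:char}.

\paragraph*{Step 2: Proof of (i).}
Let $\theta>0$ and $\epsilon\ge0$, and let $T_{\epsilon,\theta}$ be a Borel selection of $A_{\epsilon,\theta}$. For each $x$, apply Lemma~\ref{lem:unique} to
\[
\psi=\theta^{-1}\big(\psi_\epsilon+(1-\theta)d^2(x,\cdot)\big).
\]
By Fubini's theorem, $A_{\epsilon,\theta}(\omega)$ is a singleton for $\PP$-almost every $\omega$. By \eqref{eq:char}, $(T_{\epsilon,\theta})_\#\PP$ is then the only minimizer of \eqref{eq:joint}. This defines $\mu_{\epsilon,\theta}$ for $\epsilon>0$, and $B_\theta(\mu)$ for $\epsilon=0$.

Now apply Lemma~\ref{lem:select} on the compact ball given by \eqref{eq:dom}, with $f=V_\mu$ and $g_k=g=c_\theta(\omega,\cdot)$. It shows that $T_{\epsilon,\theta}(\omega)\to T_{0,\theta}(\omega)$ as $\epsilon\to0$, whenever $A_{0,\theta}(\omega)$ is a singleton. By \eqref{eq:dom} and dominated convergence,
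\[
W_2^2(\mu_{\epsilon,\theta},B_\theta(\mu))\le\int d^2(T_{\epsilon,\theta},T_{0,\theta})\,d\PP\longrightarrow0 .
\]

\paragraph*{Step 3: Proof of (ii).}
The set $\Pi(x)=A_{0,0}(x)$ consists of the points of $K$ nearest to $x$. Let $T_{0,0}(\omega)$ be a Borel choice of minimizer of $V_\xi$ on $\Pi(x)$. This minimizer is unique for $\PP$-almost every $\omega$, by Fubini's theorem and Lemma~\ref{lem:unique} with $\psi$ equal to $0$ on $\Pi(x)$ and $\infty$ elsewhere. Since $T_{0,\theta}(\omega)$ minimizes $d^2(x,\cdot)+\frac{\theta}{1-\theta}V_\xi$ on $K$, Lemma~\ref{lem:select} gives $T_{0,\theta}\to T_{0,0}$ almost everywhere as $\theta\to0$. Hence $B_\theta(\mu)$ converges to
\[
B(\mu):=(T_{0,0})_\#\PP,
\]
which is a projection by \eqref{eq:char}.

Next, write $c_\theta=c_0+\theta(c_1-c_0)$ and apply Lemma~\ref{lem:select} on $\Gamma(\PP,\nu)$. We obtain
\[
\frac{d}{d\theta}\Big|_{\theta=0^+}R_\theta(\nu)=\min\Big\{\int V_\xi(y)\,d\gamma:\ \gamma\text{ is optimal for }R_0(\nu)\Big\}-R_0(\nu).
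\]
If $\nu$ is a projection, then $R_0(\nu)=\int d_K^2\,d\m$, and the optimal $\gamma\in\Gamma(\PP,\nu)$ are those concentrated on $\{y\in\Pi(x)\}$. These satisfy $\int V_\xi(y)\,d\gamma\ge\int V_\xi(T_{0,0}(\omega))\,d\PP$, with equality exactly when $\gamma=(\mathrm{Id},T_{0,0})_\#\PP$. This proves the characterization.

\paragraph*{Step 4: Proof of (iii).}
The second inclusion is clear. The point $o\in K$ in \eqref{eq:dom} was arbitrary, so take any $o\in K\cap\supp\m$ and any $r>0$. The event $c_\theta(\omega,o)<r^2$ has positive probability. Indeed, by \eqref{eq:stick}, $\xi=s_1\delta_{z_1}+(1-s_1)\xi'$ with $\xi'$ of law $\DD$ and independent of $(x,z_1,s_1)$; it suffices that $V_{\xi'}(o)$ be below a large constant, that $x$ and $z_1$ be close to $o$, and that $s_1$ be close to $1$. On this event, \eqref{eq:dom} gives $d(o,T_{0,\theta}(\omega))<2r$. Thus $o\in\supp B_\theta(\mu)$.

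\paragraph*{Step 5: Proof of (iv).}
Suppose that $\Pi(x)$ is a singleton for $\m$-almost every $x$. Then the projection is unique by \eqref{eq:char}. If $(\epsilon_k,\theta_k)\to(0,0)$, Lemma~\ref{lem:select} with $f=V_\mu$ and $g_k=c_{\theta_k}(\omega,\cdot)$ gives
\[
\max\{d(y,T_{0,0}(\omega)):y\in A_{\epsilon_k,\theta_k}(\omega)\}\longrightarrow0\qquad\text{for $\PP$-almost every }\omega.
\]
The convergence of arbitrary minimizers follows from \eqref{eq:char}, \eqref{eq:dom} and dominated convergence.

Now suppose that, for some $\epsilon\ge0$, the set $A_{\epsilon,0}(x)$ has more than one point for $x$ in a set of positive measure. Then for some $z$ in a countable dense subset of $X$, the function $d(z,\cdot)$ is nonconstant on $A_{\epsilon,0}(x)$ for $x$ in a set of positive measure. Let $S_1$ and $S_2$ be Borel selections which minimize and maximize it. The measures $(S_i)_\#\m$ both minimize \eqref{eq:joint} with $\theta=0$, and they give different integrals to $d(z,\cdot)$. For $\epsilon=0$, this shows that the projection is not unique. For any $\epsilon\ge0$, the plan $\frac12\sum_i(\mathrm{Id},S_i)_\#\m$ minimizes $\int(\psi_\epsilon(y)+d^2(x,y))\,d\gamma$ among all plans with first marginal $\m$. It is therefore optimal between its marginals, and it is not induced by a map. So on a regular space each $A_{\epsilon,0}$ is almost everywhere a singleton, which proves the last assertion.
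\end{proof}

\begin{remark}[A canonical $\sigma$ when $\supp\m\ne X$]\label{rem:sigma}
For $j\ge1$, let $X_j$ be the compact set $\{V_\m\le\min V_\m+j\}$. Let $C_j\subset P(X_j)$ be the set of maximizers of the continuous concave function
\[
\nu\mapsto\min_{x\in X_j}\int\big(j^{-1}-d(x,y)\big)_+\,d\nu(y).
\]
The maximum is positive, and $C_j$ is convex and compact for the Kantorovich--Rubinstein norm. We take its center $\sigma_j$, following Brodskii and Milman \cite{BM}. Namely, in a compact convex set $C$ with more than one point, the minimizers of $\nu\mapsto\max_{\nu'\in C}\|\nu-\nu'\|$ form a strictly smaller nonempty compact convex set; iterating transfinitely leaves one point. Then $\sigma=\sum_j2^{-j}\sigma_j$ has full support, and it lies in $P_2(X)$ by \eqref{eq:tri}. No choices were made, so $B$ commutes with all measure preserving isometries.
\end{remark}

\section{Necessity of regularity for a single limit}\label{sec:converse}

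When $X$ is compact, $F_{\epsilon,\theta}(\nu)$ is jointly continuous in $(\mu,\nu)$, so its unique minimizer depends continuously on $\mu$. Thus $B$ is an iterated limit of continuous maps. We now show that a single limit is not enough. In this section $X=S^n\subset\mathbb R^{n+1}$, $n\ge1$, is the unit sphere with its geodesic distance, and $\vol$ is its normalized volume.

\begin{theorem}[Converse on spheres]\label{thm:converse}
For $\m\in P(S^n)$, the following are equivalent.
\begin{enumerate}[(a)]
\item The space $(S^n,d,\m)$ is regular.
\item For every $\mu$, the projection of $\m$ onto $b(\mu)$ is unique.
\item For every $\mu$, one can choose minimizers of $F_\epsilon$, $\epsilon>0$, which converge as $\epsilon\to0$.
\item There are continuous maps $\Phi_j:P(S^n)\to P(S^n)$ such that, for every $\mu$, the sequence $\Phi_j(\mu)$ converges to a projection of $\m$ onto $b(\mu)$.
\end{enumerate}
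\end{theorem}

We need three lemmas. The first uses the positivity of the kernels $(x\cdot y)^k$, as in Schoenberg \cite{Sc}.

\begin{lemma}[Prescribing $V_\mu$]\label{lem:realize}
There is a continuous linear map $Q$ of $C^\infty(S^n)$ into itself such that $\int Qf\,d\vol=0$ and
\[
\int d^2(x,y)\,Qf(x)\,d\vol(x)=f(y)-\int f\,d\vol .
\]
Consequently, for small $\eta>0$, the probability measure $\mu=(1+\eta Qf)\vol$ has a smooth positive density and satisfies $V_\mu=\eta f+\mathrm{const}$.
\end{lemma}

\begin{proof}
Put $a_j=4^{-j}\binom{2j}{j}\in[\frac1{2j+1},1]$. With $t=x\cdot y$, the Taylor series of $\arcsin$ and $\arcsin^2$ give
\[
d^2(x,y)=\Big(\frac\pi2-\arcsin t\Big)^2=\frac{\pi^2}4-\pi\sum_{j\ge0}\frac{a_j\,t^{2j+1}}{2j+1}+\sum_{j\ge1}\frac{t^{2j}}{2j^2a_j}=:\sum_{k\ge0}\beta_kt^k .
\]
The series converges absolutely on $[-1,1]$, and $(-1)^k\beta_k\ge k^{-2}$ for $k\ge1$.

By the Funk--Hecke formula, the kernel $(x\cdot y)^k$ acts on spherical harmonics of degree $\ell\ge1$ as multiplication by $I_{k,\ell}=\int_{-1}^1t^kG_\ell(t)w(t)\,dt$. Here $w$ is the probability density proportional to $(1-t^2)^{n/2-1}$, and $G_\ell$ is the Gegenbauer polynomial, normalized so that $|G_\ell|\le G_\ell(1)=1$. The kernel is positive semidefinite, so $I_{k,\ell}\ge0$, and $I_{k,\ell}=0$ unless $k$ and $\ell$ have the same parity. Hence there is no cancellation in the eigenvalue $\lambda_\ell=\sum_k\beta_kI_{k,\ell}$ of the kernel $d^2$.

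Choose $k\in\{2n\ell^2,2n\ell^2+1\}$ with the parity of $\ell$. Markov's inequality $|G_\ell'|\le\ell^2$ gives $G_\ell(t)\ge1-\ell^2(1-t^2)$ on $[0,1]$. Evaluating the Beta integrals,
\[
I_{k,\ell}\ge\Big(1-\frac{n\ell^2}{k+n+1}\Big)\int_{-1}^1|t|^kw(t)\,dt\ge c_nk^{-n/2}.
\]
So $|\lambda_\ell|\ge k^{-2}I_{k,\ell}\ge c_n'\ell^{-n-4}$. Let $Q$ vanish on constants and multiply harmonics of degree $\ell\ge1$ by $\lambda_\ell^{-1}$. It is bounded from $H^{s+n+4}$ to $H^s$ for every $s$, and so is continuous on $C^\infty$.
\end{proof}

\begin{lemma}[Prescribing the regularization path]\label{lem:path}
Let $K_1\supseteq K_2\supseteq\cdots$ be nonempty closed subsets of $S^n$, and let $\tau_k>0$. There are a measure $\mu$ with smooth positive density and numbers $\epsilon_k\le\tau_k$ strictly decreasing to $0$, with the following properties. We have $b(\mu)=\bigcap_kK_k$, and for all $k$ and $x$, every $y\in A_{\epsilon_k,0}(x)$ satisfies
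\begin{equation}\label{eq:near}
d_{K_k}(y)\le\tau_k,\qquad d^2(x,y)\le d_{K_k}^2(x)+\tau_k .
\end{equation}
\end{lemma}

\begin{proof}
Take smooth $f_k\ge0$ with zero set $K_k$ and $\|f_k\|_{C^k}\le1$. Put $e_0=1$, and choose positive numbers $a_1,e_1,a_2,e_2,\dots$ in this order, as follows. Take $a_k\le2^{-k}$ with $a_k\le2^{-k}e_j\tau_j$ for $1\le j<k$. Then take $e_k\le\min(\tau_k,e_{k-1}/2)$ with $a_kf_k>e_k(\pi^2+\tau_k)$ on $\{d_{K_k}\ge\tau_k\}$.

The function $f=\sum_ka_kf_k$ is smooth, has zero set $\bigcap_kK_k$, and is at most $e_k\tau_k$ on $K_k$. So a minimizer $y$ of $f/e_k+d^2(x,\cdot)$ satisfies
\[
f(y)/e_k+d^2(x,y)\le\tau_k+d_{K_k}^2(x)\le\tau_k+\pi^2,
\]
which implies \eqref{eq:near}. Apply Lemma~\ref{lem:realize} with $\eta\le1$, and set $\epsilon_k=\eta e_k$.
\end{proof}

The third lemma says that any failure of regularity is visible in a nearest point problem. It is related to Gigli's description of regular measures through hypersurfaces given by differences of convex functions \cite{Gi}, and to the corresponding structure of the singular sets of distance functions \cite{MT}. We give a direct proof.

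\begin{lemma}[Ties of positive measure]\label{lem:ties}
If $(S^n,d,\m)$ is not regular, there are disjoint nonempty compact sets $K^+,K^-$ with $\m\{d_{K^+}=d_{K^-}\}>0$.
\end{lemma}

\begin{proof}
Call a vector $v\perp x$ a subgradient of a function $h$ at $x$, with constant $C$, if
\[
h(x')\ge h(x)+v\cdot(x'-x)-C|x'-x|^2\qquad\text{for all }x'\in S^n .
\]
Let $\gamma$ be an optimal plan from $\m$ which is not induced by a map. The $\sigma$-compact set $E$ of points over which $\supp\gamma$ contains at least two points has $\m(E)>0$. Kantorovich duality provides a continuous $f$ with
\[
f(x')-f(x)\ge\tfrac12d^2(x,y)-\tfrac12d^2(x',y)\qquad\text{for }(x,y)\in\supp\gamma,\ x'\in S^n .
\]
Write $y=\exp_xv$ and $x'=\exp_xv'$ along minimizing geodesics. Then $d(x',y)\le|v-v'|$ and $v'=x'-x+O(|x'-x|^2)$, so $v$ is a subgradient of $f$ at $x$. Hence at each $x\in E$, the function $f$ has a nondegenerate segment of subgradients with a common constant.

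Fix $x\in E$ and consider the functions
\[
H(x')=a+\lambda\big(f(x')-c\cdot x'\big),\qquad a,\lambda\in\mathbb Q,\quad\lambda>0,\quad c\in\mathbb Q^{n+1}.
\]
Since $x\cdot(x'-x)=-\frac12|x'-x|^2$, subtracting $c\cdot x'$ subtracts the tangential part of $c$ from each subgradient, and changes only the constant otherwise. Choose $c$ so close to the midpoint of the segment that, after this translation, the midpoint is shorter than both endpoints. Next choose $\lambda$ so small that the resulting segment $J$ of subgradients of $H$ lies in $\{|v|\le\frac12\}$ and has constant $\frac14$. Finally choose $a$ so that $0<H(x)<1$, and so that $r=\sqrt{1-H(x)^2}$ exceeds the length of the midpoint of $J$ and is less than the lengths of both endpoints.

Then $H(x)\ge\frac12$, and $J$ contains distinct vectors $v_\pm$ of length $r$. The points $y_\pm=H(x)x+v_\pm$ lie on $S^n$, and for all $x'\in S^n$,
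\[
x'\cdot y_\pm=H(x)+v_\pm\cdot(x'-x)-\tfrac12H(x)|x'-x|^2\le H(x'),
\]
with equality at $x'=x$. So $y_\pm$ belong to the compact set
\[
K_H=\{y\in S^n:\ x'\cdot y\le H(x')\text{ for all }x'\in S^n\}
\]
and maximize $x\cdot y$ on it. That is, both are nearest points to $x$ in $K_H$.

Choose disjoint closed balls $U^\pm\ni y_\pm$, with rational radii and centers in a fixed countable dense set, and put $K^\pm=K_H\cap U^\pm$. Then $d_{K^+}(x)=d_{K^-}(x)$. Only countably many pairs $K^\pm$ arise as $x$ ranges over $E$, so one of them has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Theorem~\ref{thm:main}(iv), (a) implies (b), (c) and (d), with $\Phi_j(\mu)=\mu_{1/j}$. Suppose that (a) fails, and take $K^\pm$ from Lemma~\ref{lem:ties}.

\paragraph*{Step 1: Sets which break the tie alternately.}
Let $5r$ be the distance between $K^+$ and $K^-$. Let $\chi:S^n\to[0,1]$ be continuous, equal to $1$ on $\{d_{K^+}\le2r\}$ and to $0$ on $\{d_{K^-}\le2r\}$. Put
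\[
\alpha=\m\{d_{K^+}<d_{K^-}\},\qquad\beta=\m\{d_{K^+}\le d_{K^-}\}>\alpha .
\]
For even $k\ge2$, let $K_k^+=\{d_{K^+}\le\frac rk\}$ and $K_k^-=\{d_{K^-}\le\frac r{k+1}\}$. For odd $k\ge1$, exchange the two radii. The sets $K_k=K_k^+\cup K_k^-$ decrease to $K^+\cup K^-$. Let $\delta_k=\frac rk-\frac r{k+1}$, and choose $\tau_k>0$ with $\tau_k+\sqrt{\tau_k}<\delta_k$.

Suppose that $k$ is even and $d_{K^+}(x)\le d_{K^-}(x)$. Then $d_{K^-}(x)>2r$, so $d_{K_k^-}(x)\ge d_{K_k^+}(x)+\delta_k$. A point $y$ satisfying \eqref{eq:near} therefore cannot be within $\tau_k$ of $K_k^-$. It is within $\tau_k$ of $K_k^+$, and so $\chi(y)=1$. The odd case is symmetric. Thus, if some plan in $\Gamma(\m,\nu)$ is concentrated on pairs satisfying \eqref{eq:near}, then
\begin{equation}\label{eq:gap}
\int\chi\,d\nu\ge\beta\quad(k\text{ even}),\qquad\int\chi\,d\nu\le\alpha\quad(k\text{ odd}).
\end{equation}
In particular, \eqref{eq:gap} holds for every projection of $\m$ onto $K_k$.

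\paragraph*{Step 2: (b) and (c) fail.}
Take $\mu$ and $\epsilon_k$ from Lemma~\ref{lem:path}. Since $b(\mu)=K^+\cup K^-$, Theorem~\ref{thm:main}(iv) shows that (b) fails. By \eqref{eq:char}, every minimizer of $F_{\epsilon_k}$ satisfies \eqref{eq:gap}, so (c) fails.

\paragraph*{Step 3: (d) fails.}
Choose distinct $t_k\in[0,1]$ such that both $\{t_{2k}\}$ and $\{t_{2k-1}\}$ are dense. The set
\[
Z=\big([0,1]\times(K^+\cup K^-)\big)\cup\bigcup_k\big(\{t_k\}\times K_k\big)
\]
is closed, so it is the zero set of a smooth function $f\ge0$ on $\mathbb R\times S^n$. By Lemma~\ref{lem:realize}, for small $\eta>0$ the measures $\mu^t=(1+\eta Qf(t,\cdot))\vol$, $0\le t\le1$, form a continuous path in $P(S^n)$, and $b(\mu^{t_k})=K_k$.

If (d) held, then $h(t)=\lim_j\int\chi\,d\Phi_j(\mu^t)$ would be a pointwise limit of continuous functions on $[0,1]$. By Baire's theorem it would have a point of continuity. But \eqref{eq:gap} gives $h\ge\beta$ on one dense set and $h\le\alpha$ on another.
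\end{proof}

\section{Quantitative properties of the regularization}\label{sec:quant}

Let $X$ be a closed connected Riemannian $n$-manifold with diameter $D$ and sectional curvature at least $-\kappa^2$, and let $\m$ be its normalized volume. Put
\[
L=\frac{\sinh\kappa D}{\kappa D},\qquad\Lambda=1+(n-1)\kappa D\coth\kappa D,
\]
so that $L=1$ and $\Lambda=n$ when $\kappa=0$. This space is regular. By Steps 1 and 5 of the proof of Theorem~\ref{thm:main}, $\mu_\epsilon=(T_\epsilon)_\#\m$, where $T_\epsilon(x)$ is the almost everywhere unique minimizer of $\psi_\epsilon+d^2(x,\cdot)$. We include the endpoints $\epsilon=0$ and $\epsilon=\infty$, with $\mu_0=B(\mu)$, and with $\psi_\infty=0$ and $\mu_\infty=\m$.

\begin{theorem}[Quadratic variation and rates]\label{thm:quant}
Let $\mu\in P(X)$.
\begin{enumerate}[(i)]
\item Whenever $\infty\ge\epsilon_0>\epsilon_1>\dots>\epsilon_N\ge0$,
\begin{equation}\label{eq:qv}
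\sum_{k=1}^NW_2^2(\mu_{\epsilon_{k-1}},\mu_{\epsilon_k})\le\sum_{k=1}^N\int d^2(T_{\epsilon_{k-1}},T_{\epsilon_k})\,d\m\le L^2(\Lambda+1)\,W_2^2(\m,B(\mu)).
\end{equation}
\item For $0<\epsilon<\infty$, let $\rho(\epsilon)=\max_X\big(D\,d_{b(\mu)}-\frac12\psi_\epsilon\big)$. Then $\rho(\epsilon)\to0$ as $\epsilon\to0$, and for every $\mu'\in P(X)$,
\begin{equation}\label{eq:rate}
W_2^2(\mu'_\epsilon,B(\mu))\le L^2\Lambda\Big(\rho(\epsilon)+\frac{2D}{\epsilon}W_1(\mu,\mu')\Big).
\end{equation}
In particular, if
\begin{equation}\label{eq:growth}
V_\mu-\min V_\mu\ge a\,d_{b(\mu)}^{\,p}\qquad\text{for some }a>0,\ p>1,
\end{equation}
then $W_2^2(\mu_\epsilon,B(\mu))\le L^2\Lambda D\,(2D\epsilon/a)^{1/(p-1)}$.
\end{enumerate}
\end{theorem}

Part (i) shows that, whatever $\mu$ is, the path $\mu_\epsilon$ makes at most $L^2(\Lambda+1)D^2/\delta^2$ successive moves of size at least $\delta$. Part (ii) addresses the instability of $B$ observed in \cite{KP}: one recovers $B(\mu)$ from perturbed data $\mu'$ provided that $\epsilon\to0$ and $W_1(\mu,\mu')=o(\epsilon)$. The telescoping of energies in the proof of (i) is a classical argument for monotone sequences of potentials; see Cartan \cite{Ca}.

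\begin{proof}
Write $K=b(\mu)$.

\paragraph*{Step 1: Potentials.}
For lower semicontinuous $\psi:X\to[0,\infty]$, not identically $\infty$, the function $u(x)=\frac12\min_y(\psi(y)+d^2(x,y))$ is Lipschitz. Where $u$ is differentiable, the minimizer is $T_u(x)=\exp_x(-\nabla u(x))$, and this geodesic is minimizing \cite{Mc}. Let $v$ be another function of this form. The exponential map of the plane of curvature $-\kappa^2$ is $L$-Lipschitz on the ball of radius $D$, so Toponogov's hinge comparison gives
\begin{equation}\label{eq:hinge}
d(T_u,T_v)\le L|\nabla u-\nabla v|\qquad\text{almost everywhere.}
\end{equation}

The Laplacian comparison theorem gives $\Delta\frac12d^2(\cdot,y)\le\Lambda$ in distributions on $X$. This inequality is preserved by finite minima and by uniform limits, so $\Delta u\le\Lambda$. Thus there is a nonnegative measure $\lambda_u$, of total mass $\Lambda$, such that
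\[
\int\phi\,d\lambda_u=\int\big(\Lambda\phi+\langle\nabla u,\nabla\phi\rangle\big)\,d\m
\]
for smooth $\phi$, and by approximation for Lipschitz $\phi$. Put $\mathcal E(u)=\int(|\nabla u|^2+2\Lambda u)\,d\m$. Direct computation gives
\begin{align}
\int|\nabla(v-u)|^2\,d\m&=\mathcal E(v)-\mathcal E(u)-2\int(v-u)\,d\lambda_u,\label{eq:energy}\\
\int|\nabla(v-u)|^2\,d\m&=\int(v-u)\,d(\lambda_v-\lambda_u)\le\Lambda\osc(v-u).\label{eq:osc}
\end{align}

\paragraph*{Step 2: Proof of (i).}
The first inequality holds because $(T_{\epsilon_{k-1}},T_{\epsilon_k})_\#\m$ is a coupling. Let $u_\epsilon$ be the potential associated with $\psi_\epsilon$. As $\epsilon$ decreases, $u_\epsilon$ increases from $u_\infty=0$ to $u_0=\frac12d_K^2$. Adding terms if necessary, we may assume that $\epsilon_0=\infty$ and $\epsilon_N=0$. By \eqref{eq:energy} and the positivity of $\lambda_u$,
\[
\sum_k\int|\nabla(u_{\epsilon_k}-u_{\epsilon_{k-1}})|^2\,d\m\le\mathcal E(u_0)-\mathcal E(u_\infty)=(\Lambda+1)\int d_K^2\,d\m,
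\]
where we used $|\nabla u_0|=d_K$. Since $\int d_K^2\,d\m=W_2^2(\m,B(\mu))$, the claim follows from \eqref{eq:hinge}.

\paragraph*{Step 3: Proof of (ii).}
We have $\rho\ge0$, and $\psi_\epsilon\to\infty$ uniformly outside each neighborhood of $K$, so $\rho(\epsilon)\to0$. For all $x,y$ we have $d_K^2(x)-d^2(x,y)\le2D\,d_K(y)$. Hence $0\le u_0-u_\epsilon\le\rho(\epsilon)$.

Let $u'_\epsilon$ be the potential for $\mu'$. Since $|V_\mu-V_{\mu'}|\le2DW_1(\mu,\mu')$, we have $\osc(u_\epsilon-u'_\epsilon)\le2DW_1(\mu,\mu')/\epsilon$. Now \eqref{eq:hinge} and \eqref{eq:osc}, applied to $u_0$ and $u'_\epsilon$, give \eqref{eq:rate}. Under \eqref{eq:growth}, the function $Dd_K-\frac12\psi_\epsilon$ is positive only where $d_K^{p-1}<2D\epsilon/a$. So $\rho(\epsilon)\le D(2D\epsilon/a)^{1/(p-1)}$.
\end{proof}

We close by testing these estimates on the sphere.

\begin{proposition}[Sharpness]\label{prop:sharp}
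Let $X=S^n$ and $\m=\vol$. The following hold even among measures $\mu$ with smooth positive density.
\begin{enumerate}[(a)]
\item The constant $n+1$ in the second inequality of \eqref{eq:qv} cannot be lowered.
\item For every function $\phi$ with $\phi(\epsilon)\to0$ as $\epsilon\to0$, there are $\mu$ and $\epsilon_k\to0$ such that $W_2(\mu_{\epsilon_k},B(\mu))\ge\phi(\epsilon_k)$.
\item For every even integer $p\ge2$, there are $c>0$ and a measure $\mu$ satisfying \eqref{eq:growth} such that $W_2^2(\mu_\epsilon,B(\mu))\ge c\,\epsilon^{1/(p-1)}$ for all small $\epsilon$. For this $\mu$ and any $0<q<2$, the sums $\sum_kW_2^q(\mu_{\epsilon_{k-1}},\mu_{\epsilon_k})$ over decreasing sequences are unbounded.
\end{enumerate}
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:path}, let $S_k$ be the almost everywhere defined nearest point map onto $K_k$. Wherever $S_k(x)$ is unique, the set of $y$ satisfying \eqref{eq:near} shrinks to $\{S_k(x)\}$ as $\tau_k\to0$. By dominated convergence, we can therefore make each $\int d^2(T_{\epsilon_k},S_k)\,d\m$ as small as we like by our choice of $\tau_k$.

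(a) Let $0<h<1$, and take a finite set $K$ with $d_K\le h$. Take a finite $K_1\supset K$ with $\int d_{K_1}^2\,d\m\le h\int d_K^2\,d\m$. Delete one point at a time to obtain $K_1\supset\dots\supset K_N=K$, and put $K_k=K$ for $k>N$. Let $v_k=\frac12d_{K_k}^2$.

Fix $k<N$, let $z$ be the point deleted from $K_k$, and put $w=v_{k+1}-v_k\ge0$. On the open set $\{w>0\}$ we have $v_k=\frac12d^2(\cdot,z)$ and $d(\cdot,z)\le h$. Outside this set, $\nabla w=0$ almost everywhere. With $\Lambda_h=1+(n-1)h\cot h$, it follows that
\[
-\int\langle\nabla v_k,\nabla w\rangle\,d\m=\int w\,\Delta\tfrac12d^2(\cdot,z)\,d\m\ge\Lambda_h\int w\,d\m .
\]
Since $|\nabla v_{k+1}|^2-|\nabla v_k|^2=2w$, we get $\int|\nabla w|^2\,d\m\ge2(1+\Lambda_h)\int w\,d\m$. Also $d(S_k,S_{k+1})\ge\frac{\sin h}h|\nabla w|$, because $\exp_x^{-1}$ is $\frac h{\sin h}$-Lipschitz on the convex ball of radius $h$ about $x$. Summing over $k$,
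\[
\sum_{k<N}\int d^2(S_k,S_{k+1})\,d\m\ge\Big(\frac{\sin h}h\Big)^2(1+\Lambda_h)(1-h)\int d_K^2\,d\m .
\]
The factor on the right tends to $n+1$ as $h\to0$. Lemma~\ref{lem:path} gives $\mu$ with $b(\mu)=K$ and with each $T_{\epsilon_k}$ arbitrarily close to $S_k$, which proves (a).

(b) Let $K_k$ be the closed ball of radius $1/k$ about a point $o$, so that $B(\mu)=\delta_o$ in Lemma~\ref{lem:path}. On the hemisphere opposite to $o$ we have $d(S_k,o)=1/k$. Choose $\tau_k$ so small that $W_2(\mu_{\epsilon_k},\delta_o)\ge\frac1{2k}$ and that $\phi\le\frac1{2k}$ on $(0,\tau_k]$.

(c) Let $y_1,y_2$ be antipodal. Take a smooth $f\ge0$ which vanishes only at these points, and which equals $i\,d^p(\cdot,y_i)$ on the closed ball $U_i$ of radius $1$ about $y_i$, for $i=1,2$. Lemma~\ref{lem:realize} gives $\mu$ with $V_\mu=\eta f+\mathrm{const}$. Then \eqref{eq:growth} holds and $B(\mu)=\frac12(\delta_{y_1}+\delta_{y_2})$.

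For small $\epsilon$, the map $T_\epsilon$ takes values in $U_1\cup U_2$, and the minimum of $\psi_\epsilon+d^2(x,\cdot)$ on $U_i$ is $g_i(d(x,y_i))$, where
\[
g_i(t)=\min_{r\ge0}\big((t-r)^2+i\eta r^p/\epsilon\big).
\]
Both $g_i$ are nondecreasing and $2\pi$-Lipschitz on $[0,\pi]$. With $\delta=\epsilon^{1/(p-1)}$, the substitution $r=\delta s$ gives
\[
g_i(\pi/2)=\pi^2/4+\delta\min_{s\ge0}(i\eta s^p-\pi s)+o(\delta).
\]
So $g_2(\pi/2)-g_1(\pi/2)\ge c_1\delta$ for some $c_1>0$ and all small $\epsilon$. Consequently $g_1(t)<g_2(\pi-t)$ whenever $t\le\frac\pi2+\frac{c_1\delta}{5\pi}$, and the mass $M(\epsilon)=\mu_\epsilon(U_1)$ is at least $\frac12+c\delta$. The distance between $U_1$ and $U_2$ exceeds $1$, so
\[
W_2^2(\mu_\epsilon,\mu_{\epsilon'})\ge|M(\epsilon)-M(\epsilon')|\qquad\text{for small }\epsilon,\epsilon'\ge0 .
\]
Taking $\epsilon'=0$ proves the first claim.

Finally, $u_\epsilon$ depends continuously on $\epsilon\ge0$ in the uniform norm. By \eqref{eq:hinge} and \eqref{eq:osc}, $M$ is therefore continuous on a small interval $[0,\bar\epsilon]$, and $M(\bar\epsilon)>M(0)$. By the intermediate value theorem, we can divide this interval into $N$ pieces over which $M$ has equal increments. The corresponding sum is at least $(M(\bar\epsilon)-M(0))^{q/2}N^{1-q/2}$, which tends to infinity with $N$.
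\end{proof}

\end{document}
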